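# A lower bound linear in the diameter for online learning of halfspaces on graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the optimal number of mistakes in online learning of geodesic halfspaces depends on the diameter $d$ of the graph. Thiessen and Gärtner showed that Halving makes $\mathcal O(r\log|V|)$ mistakes on graphs of Radon number $r$. They obtained bounds logarithmic in $d$ when the graph excludes a $K_{2,k}$ minor or has a small shortest path cover. We show that these two kinds of bounds cannot be combined. We construct unweighted triangle-free graphs of Radon number at most 17 on which every learner can be forced to make $\Omega(d)$ mistakes, and on which the Halving bound is tight. For unweighted graphs of bounded Radon number this is optimal up to a logarithmic factor: ignoring runtime, $\mathcal O(d\log d)$ mistakes suffice, whatever the number of vertices. For weighted graphs no bound in terms of $r$ and $d$ exists, as the Halving bound can be tight even when all shortest paths have at most two edges.

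**Keywords:** mistake bounds · geodesic convexity · Littlestone dimension.

## 1 Introduction

We ask whether the number of vertices can be replaced by the diameter in mistake bounds for halfspaces on graphs. A halfspace is a vertex set such that both the set and its complement are closed under shortest paths. Thiessen and Gärtner [14] gave three bounds for learning halfspaces online:

- Halving makes $\mathcal O(r(G)\log|V|)$ mistakes, where $r(G)$ is the Radon number.
- A cover $\mathcal S$ of the vertices by shortest paths gives $\mathcal O(|\mathcal S|\log d(G))$ mistakes, where $d(G)$ is the diameter.
- On unweighted graphs they give the bound $\mathcal O(\mathrm{cbm}(G)^2\log d(G))$, where $\mathrm{cbm}(G)$ is the largest $k$ such that $K_{2,k}$ is a minor of $G$.

The first bound needs only a small Radon number, while the other two depend on the diameter instead of $|V|$. This suggests a common improvement of the form $f(r(G))\log d(G)$. Our main result is that such a bound fails by an exponential margin, already for unweighted triangle-free graphs. We also prove a nearly matching upper bound. On unweighted graphs of diameter at most $d$ and Radon number at most any fixed $r\ge17$, the worst-case optimal number of mistakes lies between $\Omega(d)$ and $\mathcal O(d\log d)$.

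The lower bounds in [14] are $\log d(G)$ and $r(G)-1$ under separation axioms, and $|\mathcal S|\log d(G)$ for a weighted family taken from [13]. Later work bounded the mistakes of self-directed learners by the Hadwiger number and $\log|V|$ [12]. For the more restrictive monophonic halfspaces, $\mathcal O(\mathrm{VC}+\log|V|)$ mistakes suffice [3]. The structure of geodesic halfspaces around a cut edge was studied by Glantz and Meyerhenke [6], Chepoi [4], and Nair [11]. To our knowledge, for graphs of bounded Radon number neither a lower bound beyond $\Omega(\log d)$ nor an upper bound independent of $|V|$ was known.

## 2 Background

We recall the required notions, using the notation of [14]. Logarithms have base 2.

### 2.1 Online learning

In each round an opponent presents a point, the learner predicts its label, and the true label is revealed. All labels agree with one target from a known hypothesis space $\mathcal H$. We identify hypotheses with sets and with their $0/1$ indicator functions.

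A *mistake tree* of depth $L$ assigns a point $x_\tau$ to each binary word $\tau$ of length less than $L$, and a hypothesis $h_a\in\mathcal H$ to each word $a$ of length $L$. It must satisfy $h_a(x_\tau)=b$ whenever $a$ starts with $\tau b$. The largest such depth is the *Littlestone dimension* $\mathrm{Ldim}(\mathcal H)$. It equals the optimal deterministic mistake bound [9]. Against a uniformly random leaf, randomised learners make $L/2$ mistakes in expectation.

A *ladder* of length $m$ consists of points $x_1,\dots,x_m$ and hypotheses $H_0,\dots,H_m$ such that $x_i\in H_j$ if and only if $i\le j$.

### 2.2 Geodesic convexity

Graphs $G=(V,E)$ are finite and connected, have at least two vertices, and are unweighted unless stated otherwise. We write $d(x,y)$ for the distance, $I(x,y)$ for the set of vertices on shortest $x$-$y$-paths, and $\omega(G)$ for the clique number. The diameter $d(G)$ is the largest number of edges on a shortest path.

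A set $C$ is *convex* if $I(x,y)\subseteq C$ for all $x,y\in C$. The *hull* $\sigma(A)$ is the smallest convex superset of $A$, and $\mathcal C_H$ is the family of halfspaces. The *Radon number* $r(G)$ is the least $r$ such that any $r$ vertices contain two disjoint subsets with intersecting hulls. No halfspace separates such subsets, so $\mathrm{VC}(\mathcal C_H)<r(G)$. In unweighted graphs all cliques are convex, so $\omega(G)<r(G)$.

A *cut edge* of $H\subseteq V$ is an edge $pq$, written so that $p\in H$ and $q\notin H$. The following facts are standard, compare [5,6].

**Lemma 1.** *Let $G$ be unweighted and $H\subseteq V$.*

*(a) If $H$ is convex, $pq$ is a cut edge, and $z\in H$, then $d(z,p)\le d(z,q)$.*

*(b) If $|d(p,p')-d(q,q')|\le1$ for all cut edges $pq$ and $p'q'$, then $H$ is a halfspace.*

*Proof.* If (a) failed, we would have $q\in I(z,p)$. For (b), a shortest path that leaves $H$ and returns contains a subpath $p,q,\dots,q',p'$ with cut edges $pq$ and $p'q'$. Then $d(p,p')=d(q,q')+2$. The same argument applies to the complement. □

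## 3 Lower bounds

We first construct graphs with many halfspaces that share one cut edge, and then modify them to have a small Radon number. After that we treat intersections of halfspaces and weighted graphs. Table 1 summarises the bounds for halfspaces.

Table 1: Worst-case mistake bounds for halfspaces

| | Halving [14] | upper bound in $r$ and $d$ | lower bound |
|---|---|---|---|
| unweighted, $r$ at most a constant $\ge17$ | $\mathcal O(\log\lvert V\rvert)$ | $\mathcal O(d\log d)$ | $\Omega(d+\log\lvert V\rvert)$ |
| weighted | $\mathcal O(r\log\lvert V\rvert)$ | none exists | $\Omega(r\log\lvert V\rvert)$ with $d=2$ |

**Theorem 2.** *For every $N\ge2$ there is an unweighted triangle-free graph $G_N$ with*

$$r(G_N)\le17,\qquad d(G_N)\le4N+6,\qquad \log|V(G_N)|\le4N+2,\qquad \mathrm{Ldim}(\mathcal C_H)\ge N.$$

### 3.1 The base graph

We want each root path of a binary tree to be a halfspace. For that, shortest paths between two branches must avoid their common ancestors. We will route such paths through an additional top element, at a discount of exactly one edge.

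A *word* is a binary string of length at most $N$, and $\varepsilon$ is the empty word. A *type* is a word or the symbol $\top$. We order the words by the prefix relation and place $\top$ above all of them. A *flag* is a chain of types containing $\varepsilon$ and $\top$. Two flags *conflict* if their union is not a chain. Let

$$\beta(S,S')=2\,|S\triangle S'|.$$

A flag $U$ is *between* $S$ and $S'$ if $S\cap S'\subseteq U\subseteq S\cup S'$. In that case $\beta(S,U)+\beta(U,S')=\beta(S,S')$. Otherwise the left side exceeds the right side by at least 4.

The base graph $B_N$ has a *main vertex* $(S,t)$ of type $t$ for each flag $S$ and each $t\in S$. We join the main vertices in three ways.

1. A *rung* is an edge from $(S,s)$ to $(S,t)$. We add it whenever $s$ and $t$ are consecutive in $S$.
2. A *link* is a path of length 2 from $(S,t)$ to $(S',t)$. We add one whenever $|S\triangle S'|=1$ and $t\in S\cap S'$.
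3. A *shortcut* is a path of length 3 from $(S,\top)$ to $(S',\top)$. We add one whenever $|S\triangle S'|=2$ and the flags conflict.

The inner vertices of links and shortcuts are new and have the type of the endpoints. Thus only rungs join different types.

Every cycle uses at least two links or shortcuts. If it uses exactly two, they join the same two flags and so have different types, which forces at least two rungs. Hence $B_N$ has girth at least 6.

**Lemma 3.** *In $B_N$ we have $d((S,s),(S',t))\ge\beta(S,S')$, unless $s=t=\top$ and the flags conflict. If $s$ and $t$ are distinct words, the distance is at least $\beta(S,S')+1$.*

*Proof.* Let $\gamma(S,S')=\beta(S,S')-1$ for conflicting flags, and $\gamma(S,S')=\beta(S,S')$ otherwise. We claim that

$$\gamma(S,U)+\gamma(U,S')\ge\gamma(S,S').$$

This is clear if $U$ is not between $S$ and $S'$. Otherwise, assume by symmetry that the longest word $u$ of $U$ lies in $S$. All words of $U$ are prefixes of $u$, and all words of $S$ are comparable with $u$. So $U$ does not conflict with $S$. If $U$ conflicts with $S'$, then so does $S$, because $U\cup S'\subseteq S\cup S'$. This proves the claim.

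The length of each link and shortcut is the $\gamma$-value of its two flags. Hence a path from $(S,s)$ to $(S',t)$ with $j$ rungs has length at least $\gamma(S,S')+j$. If it uses no shortcut, it has length at least $\beta(S,S')+j$. If it uses a shortcut, it needs a rung for each endpoint whose type is a word. Finally, $s\ne t$ implies $j\ge1$. Both statements follow. □

**Lemma 4.** *Let $(S,s)$ and $(S',t)$ be main vertices.*

*(a) If $s=t$, they are joined by a path of length $\beta(S,S')$ consisting of vertices of type $t$.*

*(b) Their distance is at most $\beta(S,S')+1$ if $s$ and $t$ are incomparable, or if $s\le t$ and no element of $S\cap S'$ lies strictly between $s$ and $t$.*

*Proof.* For (a), use links to remove the elements of $S\setminus S'$ and then to add those of $S'\setminus S$.

For (b), let $C=S\cap S'$. The case $s=t$ is covered by (a). If $s<t$, then $U=C\cup\{s,t\}$ is a flag between $S$ and $S'$ in which $s$ and $t$ are consecutive. We go to $(U,s)$ by (a), take the rung to $(U,t)$, and continue by (a).

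If $s$ and $t$ are incomparable, each word of $C$ is comparable with both and hence is a proper prefix of both. So $U=C\cup\{s\}$ and $U'=C\cup\{t\}$ are conflicting flags with longest words $s$ and $t$. The route through $(U,s)$, $(U,\top)$, $(U',\top)$, and $(U',t)$ has length

$$\beta(S,U)+1+3+1+\beta(U',S')=\beta(S,S')+1.\qquad\square$$

For a word $w$, let $H_w$ be the set of vertices whose type is a prefix of $w$.

**Lemma 5.** *Each $H_w$ satisfies the condition of Lemma 1(b) in $B_N$.*

*Proof.* The prefixes of $w$ form an initial segment of each flag. This segment contains $\varepsilon$ but not $\top$, so each flag carries exactly one cut edge. Let $(S,p)(S,q)$ and $(S',p')(S',q')$ be two cut edges. We show that the distances $d((S,p),(S',p'))$ and $d((S,q),(S',q'))$ both lie in $\{\beta(S,S'),\beta(S,S')+1\}$.

The lower bound follows from Lemma 3. Its exception does not occur: if $q=q'=\top$, then all words of $S\cup S'$ are prefixes of $w$, so the flags do not conflict.

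The upper bound follows from Lemma 4(b). The words $p$ and $p'$ are comparable, say $p\le p'$. Everything below $p'$ is a prefix of $w$, while no element of $S$ above $p$ is. So no element of $S$ lies strictly between them. If $q$ and $q'$ are incomparable, the lemma applies directly. Otherwise, say $q\le q'$. Every element of $S'$ below $q'$ is a prefix of $w$, while nothing above $q$ is. So no element of $S'$ lies strictly between them. □

### 3.2 Bounding the Radon number

We now enlarge convex hulls while preserving distances. The idea is that lexicographic products have very few convex sets [2].

To obtain $G_N$, add to every vertex $x$ of $B_N$ a *twin* $\bar x$ of the same type. For every edge $xy$ that is not a rung, add the edges $\bar xy$, $x\bar y$, and $\bar x\bar y$. The term main vertex still refers only to the vertices $(S,t)$ of $B_N$.

The map that sends $\bar x$ to $x$ and fixes $B_N$ sends edges to edges. Hence $G_N$ is triangle-free, and distances between vertices of $B_N$ are unchanged. Extend each $H_w$ to $G_N$ by type. Its cut edges are unchanged, so it is a halfspace of $G_N$ by Lemmas 1 and 5.

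Let $V_t$ be the set of vertices of type $t$. It is an intersection of sets $H_w$ and their complements, and is therefore convex. Since $N\ge2$, each type lies in at least two flags. By Lemma 4(a), every vertex has a neighbour of its own type, and $V_t$ is connected.

**Lemma 6.** *Let $C$ be convex in $G_N$.*

*(a) If $C$ contains two distinct non-adjacent vertices of type $t$, then $V_t\subseteq C$.*

*(b) Let $s\ne t$ be comparable words of length less than $N$. If $V_s\subseteq C$ and $C$ meets $V_t$, then $C$ contains $V_t$ and every $V_u$ with $u$ between $s$ and $t$.*

*Proof.* (a) A shortest path between the two vertices lies in $V_t$ and has an inner vertex. We can replace that vertex by its twin, so $C$ contains a pair of twins. They are non-adjacent and have the same neighbours in $V_t$. Thus $C$ contains these neighbours, which again come in pairs of twins. The claim follows as $V_t$ is connected.

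(b) As $C$ is connected, it contains a main vertex $(S,t)$. Let $w$ be a word of length $N$ extending $s$ and $t$. Let $U$ be either of the flags $\{\varepsilon,s,t,\top\}$ and $\{\varepsilon,s,t,w,\top\}$. By Lemmas 3 and 4(a), the vertex $(U,t)$ lies on a shortest path from $(U,s)$ to $(S,t)$. So $C$ contains two main vertices of type $t$. These are non-adjacent, and (a) gives $V_t\subseteq C$.

If $u$ is strictly between $s$ and $t$, add $u$ to both flags. In each resulting flag $U$, the vertex $(U,u)$ is a common neighbour of the non-adjacent vertices $(U,s),(U,t)\in C$. Apply (a) again. □

**Lemma 7.** $r(G_N)\le17$.

*Proof.* Take 17 vertices. If three have the same type, then two of them are non-adjacent, and their hull contains the third by Lemma 6(a). Otherwise at least nine types occur, so we can select eight vertices whose types are distinct words.

We claim that the hull of two vertices of incomparable types contains $V_\top$. Let $w$ be the longest common prefix of their types. A shortest path between the vertices avoids $H_w$. Hence it can leave the types starting with $w0$ only through a rung to some $(U,\top)$, where $U$ contains a word starting with $w0$. From its other end we likewise find $(U',\top)$, where $U'$ contains a word starting with $w1$. As $U\ne U'$, Lemma 6(a) proves the claim.

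So we are done if the eight vertices contain two disjoint pairs of incomparable types. Otherwise, after removing at most one pair, we find vertices $x_1,\dots,x_6$ with types $t_1<\dots<t_6$. In particular, $t_5$ has length less than $N$. Let $C=\sigma(\{x_1,x_2,x_4,x_5\})\subseteq H_{t_5}$.

If $C$ contains two main vertices of the same type, Lemma 6 gives first $V_{t_2}\subseteq C$ and then $V_{t_3}\subseteq C$. Thus $x_3\in C$, and we are done.

Otherwise $C$ contains no complete link or shortcut. Any two main vertices of $C$ are joined by a shortest path inside $B_N$, which must then consist of rungs. So all main vertices of $C$ have the same flag. A shortest $x_1$-$x_4$-path and a shortest $x_2$-$x_5$-path must both use the unique cut edge of $H_{t_2}$ in this flag. Hence $\sigma(\{x_1,x_4\})$ and $\sigma(\{x_2,x_5\})$ intersect. □

*Proof of Theorem 2.* There are $2^N$ maximal flags, and hence at most $4^N$ flags. So $B_N$ has at most $(N+2)4^N$ main vertices, each with at most $N$ links to smaller flags. The shortcuts have at most $16^N$ inner vertices in total. Thus

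$$|V(G_N)|\le2\big((N+1)(N+2)4^N+16^N\big)\le4\cdot16^N.$$

By Lemma 4(b), each main vertex is within distance $2N+1$ of $(\{\varepsilon,\top\},\top)$. Each vertex is within distance 2 of a main vertex, so $d(G_N)\le4N+6$. The Radon number is bounded by Lemma 7.

For each word $\tau$ of length less than $N$, let $x_\tau$ be a vertex of type $\tau1$. If a word $a$ of length $N$ starts with $\tau b$, then $x_\tau\in H_a$ exactly when $b=1$. This is a mistake tree of depth $N$. □

### 3.3 Intersections of halfspaces and weighted graphs

For the family $\mathcal C_H^{k\cap}$ of intersections of $k$ halfspaces, Halving makes $\mathcal O(k\,r(G)\log|V|)$ mistakes [14]. Here too the last factor cannot be replaced by $o(d(G))$.

**Corollary 8.** *For all $k\ge1$ and $N\ge2$ there is an unweighted triangle-free graph $G$ with $r(G)\le49$, $d(G)\le8N+12$, and $\mathrm{Ldim}(\mathcal C_H^{k\cap})\ge kN$.*

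*Proof.* Glue $k$ copies of $G_N$ at one vertex of type $\varepsilon$. The set $H_w$ in one copy, together with all other copies, is a halfspace. Intersecting one such halfspace per copy lets the opponent force $N$ mistakes in each copy.

Among 49 vertices, either 17 lie in one copy or four lie in distinct copies. In the first case Lemma 7 applies. In the second, two disjoint pairs have the glued vertex in their hulls. □

With weights, the diameter gives no control at all. We use $k$ independent threshold problems, the idea behind the $k\log\ell$ bound of [13,14], and place them on a complete bipartite graph.

**Proposition 9.** *Let $k\ge1$, $\ell\ge2$, and $0<\delta\le1/2$. There are edge weights in $[1,1+\delta]$ for $G=K_{k\ell,k\ell}$ such that $d(G)=2$, $r(G)\le4k+1$, and $\mathrm{Ldim}(\mathcal C_H)\ge k\lfloor\log\ell\rfloor$. For $\ell\ge k$ this is $\Omega(r(G)\log|V|)$.*

*Proof.* Define a metric $\rho$ on $\{1,\dots,k\}\times\{1,\dots,\ell\}$ by $\rho((i,x),(i,y))=|x-y|/\ell$ within a row, and $\rho=1$ between different rows. Take vertices $a_p$ and $b_p$ for each point $p$, and give the edge $a_pb_q$ the weight $1+\delta\rho(p,q)$.

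Each edge is the unique shortest path between its ends. For $p\ne q$, the shortest paths from $a_p$ to $a_q$ are the paths $a_pb_sa_q$ with $\rho(p,s)+\rho(s,q)=\rho(p,q)$. This means that $s\in\{p,q\}$, or that $s$ lies between $p$ and $q$ in their common row. The same holds with $a$ and $b$ exchanged.

So choosing an initial segment of each row, and taking both vertices of every chosen point, yields a halfspace. Binary search in each row forces $k\lfloor\log\ell\rfloor$ mistakes.

Among $4k+1$ vertices, three lie on the same side and in the same row, say $a_p,a_s,a_q$ in this order. The hull of $a_p$ and $a_q$ contains $b_p$ and $b_q$, and hence $a_s$. □

## 4 A nearly matching upper bound

We return to unweighted graphs. We show that, for bounded Radon number, the dependence on the diameter in Theorem 2 can be improved by at most a logarithmic factor.

**Theorem 10.** *For every unweighted graph with clique number $\omega$, Radon number $r$, and diameter $d$,*

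$$\mathrm{Ldim}(\mathcal C_H)=\mathcal O\big(\mathrm{VC}(\mathcal C_H)\,\omega d\log(\omega d)\big)=\mathcal O\big(r^2d\log(rd)\big).$$

### 4.1 Ladders through a cut edge

Let $\mathcal H_{uv}$ be the family of halfspaces with cut edge $uv$. The main step is the following structural bound.

**Theorem 11.** *In an unweighted graph $G$, every ladder in $\mathcal H_{uv}$ has length less than $(\omega(G)-1)\,d(G)$.*

Fix a ladder $x_1,\dots,x_m$, $H_0,\dots,H_m$ in $\mathcal H_{uv}$ with $m\ge1$. For $0\le i\le m+1$, let $X_i$ be the set of vertices that belong to $H_j$ exactly when $j\ge i$. Thus $u\in X_0$, $x_i\in X_i$, and $v\in X_{m+1}$. These sets need not cover $V$. For $i<k$, an *$(i,k)$-edge* is an edge $pq$ with $p\in X_i$ and $q\in X_k$.

The next lemma adapts arguments used for halfspace separation [4,11]. We do not assume the triangle condition of [11], so the vertex $y$ below need not be adjacent to $p$ and $q$.

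**Lemma 12.** *Let $pq$ be an $(i,k)$-edge and $z\in X_j$ with $i<j<k$.*

*(a) We have $d(z,p)=d(z,q)$. If $z'\in X_{j'}$ is adjacent to $z$ and $j<j'<k$, then $d(z',p)=d(z,p)$.*

*(b) Some $y\in X_j\cap I(z,p)\cap I(z,q)$ has neighbours $y^-\in X_i\cap I(y,p)$ and $y^+\in X_k\cap I(y,q)$.*

*Proof.* (a) For the first claim, apply Lemma 1(a) to $H_j$ and to the complement of $H_{j-1}$. For the second, note that $zz'$ is a cut edge of $H_j$. The same lemma gives

$$d(p,z)\le d(p,z')=d(q,z')\le d(q,z)=d(p,z).$$

(b) Choose $y\in X_j\cap I(z,p)$ closest to $p$. By (a), also $y\in I(z,q)$.

Let $y^-$ be a neighbour of $y$ in $I(y,p)$. By convexity, $y^-\in H_l$ for $l\ge j$, and $y^-\notin H_l$ for $l<i$. Suppose that $y^-\notin H_l$ for some $i\le l<j$. Lemma 1(a) gives $d(y^-,q)\le d(y^-,p)=d(y,q)-1$, so $y^-\in I(y,q)$. Then $y^-$ lies in none of $H_0,\dots,H_{j-1}$. Thus $y^-\in X_j$, contradicting the choice of $y$. Hence $y^-\in X_i$.

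Similarly, let $y^+$ be a neighbour of $y$ in $I(y,q)$. If $y^+\notin X_k$, then $y^+\in H_l$ for some $j\le l<k$. This gives $y^+\in I(y,p)$ and $y^+\in X_j$, the same contradiction. □

A *staircase* for an $(i,k)$-edge $pq$ with $k\ge i+2$ is a path $z_{i+1},\dots,z_{k-1}$ with $z_j\in X_j$. By Lemma 12(a), all its vertices have the same distance from $p$ and from $q$. We call this distance its *height*.

**Lemma 13.** *Every $(i,k)$-edge $pq$ with $k\ge i+2$ has a staircase. In any staircase of minimum height $\ell$, the vertex $z_{i+1}$ has a neighbour in $X_i$ at distance $\ell-1$ from $p$, and $z_{k-1}$ has a neighbour in $X_k$ at distance $\ell-1$ from $q$.*

*Proof.* We use induction on $k-i$. If $k=i+2$, a staircase is a single vertex of $X_{i+1}$. One of minimum height coincides with its vertex $y$ from Lemma 12(b), which has the required neighbours.

Let $k>i+2$. Applying Lemma 12(b) to $x_{k-1}$ produces an $(i,k-1)$-edge. By induction, that edge has a staircase which extends into $X_{k-1}$. So $pq$ has a staircase.

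Take one of minimum height $\ell$. Apply Lemma 12(b) to its last vertex $z_{k-1}$ to get an $(i,k-1)$-edge $y^-y$, and let $\lambda=d(y,p)$. The path $z_{i+1},\dots,z_{k-2}$ is a staircase for $y^-y$, of height

$$\ell'\le1+d(z_{k-1},y)=\ell-\lambda+1.$$

Let $\ell''$ be the minimum height of a staircase for $y^-y$. By induction, such a staircase extends by a vertex of $X_{k-1}$ at distance $\ell''-1$ from $y$. The result is a staircase for $pq$, so

$$\ell\le\ell''-1+\lambda\le\ell'-1+\lambda\le\ell.$$

Hence $\ell'=\ell''=\ell-\lambda+1$, and the induction hypothesis applies to $z_{i+1},\dots,z_{k-2}$ itself. It gives a neighbour of $z_{i+1}$ in $X_i$ at distance $\ell-\lambda$ from $y^-$. As $d(y^-,p)=\lambda-1$, this neighbour has distance $\ell-1$ from $p$. The claim for $z_{k-1}$ is symmetric, using the edge $yy^+$ obtained from $z_{i+1}$. □

*Proof of Theorem 11.* Take a staircase $z_1,\dots,z_m$ for $uv$. We construct $(j,m+1)$-edges $y_jb_j$, starting with $y_0b_0=uv$. For $j=1,\dots,m$, apply Lemma 12(b) to $z_j$ and $y_{j-1}b_{j-1}$, and let $y_jb_j$ be the resulting edge $yy^+$.

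Put $D_j=d(y_j,y_{j-1})=d(y_j,b_{j-1})\ge1$. Since $y_j\in I(z_j,y_{j-1})$, we have

$$d(z_1,y_1)\le d(G)-D_1,\qquad d(z_j,y_j)\le d(z_{j-1},y_{j-1})+1-D_j\quad(j\ge2).$$

Summing gives $\sum_{j=1}^m(D_j-1)\le d(G)-1$. If $D_j=1$, then $b_j=b_{j-1}$. So $b_0,\dots,b_m$ take at most $d(G)$ distinct values.

Fix one value $b$. The vertices $y_j$ with $b_j=b$ are distinct neighbours of $b$. They lie in the convex set $H_m$, which does not contain $b$, so they are pairwise adjacent. Hence there are at most $\omega(G)-1$ of them. Altogether, $m+1\le(\omega(G)-1)d(G)$. □

### 4.2 From ladders to mistakes

Classical results of Shelah and Hodges bound the Littlestone dimension exponentially in the length $k$ of a longest ladder [8,1]. This was recently improved to $\mathcal O(k^6)$ [15]. We need a bound that is nearly linear in $k$ for fixed VC dimension. We use it only as a tool and claim no priority for it.

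**Lemma 14.** *If a finite hypothesis space $\mathcal H$ has no ladder of length $k\ge2$, then $\mathrm{Ldim}(\mathcal H)=\mathcal O(\mathrm{VC}(\mathcal H)\,k\log k)$.*

*Proof.* Take a mistake tree of depth $L\ge2$, and let $n=\mathrm{VC}(\mathcal H)$. A shattered set yields a ladder, so $1\le n<k$. For a distribution $\mu$ on the leaves, let $\mu(\tau)$ be the mass below the node $\tau$. The numbers $\mu(\tau)/L$ form a distribution on the inner nodes.

By Haussler's theorem [7], for any distribution on the points and any $0<\delta\le1$, there are at most $e(n+1)(2e/\delta)^n$ hypotheses such that every hypothesis disagrees with one of them with probability at most $\delta$. So for some $\Lambda=\mathcal O(n\log L)$ and every $\mu$, there is a map $\phi_\mu$ from leaves to hypotheses that takes at most $2^\Lambda$ values and satisfies

$$\sum_\tau\mu(\tau)\,\mathbb 1_{\{h_a(x_\tau)\ne\phi_\mu(a)(x_\tau)\}}\le\frac1{8(L+1)}\quad\text{for every leaf }a.\tag{1}$$

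*A random list.* We define a procedure $R(\nu,\mu,Z)$ that returns a list of nodes. Its arguments are a node $\nu$, a distribution $\mu$ on the leaves below $\nu$, and a set $Z$ of inner nodes. If $\nu$ is a leaf, return $\nu$.

Otherwise let $\pi_b=\mu(\nu b)$, and let $\mu_b$ be $\mu$ conditioned on the child $\nu b$. Put $\theta=2\min\{\pi_0,\pi_1\}$ if $\nu\in Z$, and $\theta=0$ otherwise. For $b=0,1$, with probability $\pi_b-\theta/2$ return $R(\nu b,\mu_b,Z)$. With the remaining probability $\theta$, *split* $\nu$ as follows.

1. Draw $a_0\sim\mu_0$, $a_1\sim\mu_1$, and a fair bit $c$ independently.
2. Let $g_b=\phi_{\mu_{1-b}}(a_b)$, and let $\mu_b'$ be $\mu_b$ conditioned on $\phi_{\mu_{1-b}}$ taking the value $g_b$.
3. Let $Z_c=\{\tau\in Z: g_{1-c}(x_\tau)=1\}$ and $Z_{1-c}=\{\tau\in Z: g_c(x_\tau)=0\}$.
4. Run $R(\nu b,\mu_b',Z_b)$ independently for $b=0,1$. Concatenate the two lists, starting with that of the child $\nu c$. If $c=0$, insert $\nu$ between them.

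In a split, $\mathbb E\mu_b'=\mu_b$. Given $g_0$ and $g_1$, each node of $Z$ lies in $Z_b$ with probability $1/2$. These two facts give the following three claims, by induction from the leaves.

(i) *An inner node $\tau$ at or below $\nu$ is split with probability at most $\mu(\tau)\mathbb 1_{\{\tau\in Z\}}$.* This is clear for $\tau=\nu$ and for $\tau\notin Z$. For $\tau\in Z$ at or below $\nu b$, the probability is at most $(\pi_b-\theta/2)\mu_b(\tau)+\theta\mu_b(\tau)/2=\mu(\tau)$.

(ii) *A leaf $a$ is listed with probability at most $\mu(a)(1+z)$, where $z$ counts the nodes of $Z$ on the path from $\nu$ to $a$.* The step is immediate if $\nu\notin Z$. Otherwise, for $a$ below $\nu b$, the probability is at most

$$\mu_b(a)\Big[(\pi_b-\tfrac\theta2)z+\theta\big(1+\tfrac{z-1}2\big)\Big]=\mu_b(a)\big(\pi_bz+\tfrac\theta2\big)\le\mu(a)(1+z).$$

(iii) *The expected number of splits is at least $W(\nu,\mu,Z)/(\Lambda+1)$*, where, with $\mathsf h$ denoting binary entropy,

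$$W(\nu,\mu,Z)=\sum_{\tau\in Z\text{ at or below }\nu}\big(\eta_\tau(\mu)-\mu(\tau)/2\big),\qquad \eta_\tau(\mu)=\mu(\tau)\,\mathsf h\Big(\frac{\mu(\tau1)}{\mu(\tau)}\Big).$$

Here $\eta_\tau(\mu)=0$ if $\mu(\tau)=0$. Each $\eta_\tau$ is concave, and their sum over all inner nodes is the entropy of $\mu$. Conditioning on a function with at most $2^\Lambda$ values lowers the expected entropy by at most $\Lambda$. By concavity, it lowers the expectation of any partial sum by at most $\Lambda$ as well. With $W_b=W(\nu b,\mu_b,Z)$, we get $\mathbb E\,W(\nu b,\mu_b',Z_b)\ge(W_b-\Lambda)/2$.

The expected total value of $W$ over the calls at the children is therefore at least $\pi_0W_0+\pi_1W_1-\theta\Lambda$. Since $\mathsf h(p)\le2p+1/2$, the node $\nu$ itself contributes at most $\theta$ to $W(\nu,\mu,Z)$. So this expected total is at least $W(\nu,\mu,Z)-\theta(\Lambda+1)$. As $\nu$ is split with probability $\theta$, claim (iii) follows.

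*Extracting a ladder.* Call a listed leaf $a$ and a listed inner node $\tau$ a *bad pair* if $h_a(x_\tau)\ne\mathbb 1_{\{\tau\text{ precedes }a\}}$. If $a$ is below $\tau$, the pair is not bad, by the definition of a mistake tree. Otherwise $a$ and $\tau$ lie in the subtrees of $\nu b$ and $\nu(1-b)$ for some split node $\nu$. By steps 2 and 3, the pair is then bad exactly if $h_a(x_\tau)\ne\phi_{\mu_{1-b}}(a)(x_\tau)$.

Condition on the arguments of the call at $\nu$ and on $\nu$ being split. By (i), (ii), and independence, both $a$ and $\tau$ are listed with probability at most $(L+1)\mu_b(a)\mu_{1-b}(\tau)$. By (1), summed over $b=0,1$, each split causes at most $1/4$ bad pairs in expectation. It lists its own node with probability $1/2$.

Start at the root with the uniform distribution and all inner nodes, so that $W=L/2$. Delete from the list all inner nodes that are in bad pairs. By (iii), at least $L/(8(\Lambda+1))$ inner nodes remain in expectation. The list starts and ends with a leaf, and has a leaf between any two inner nodes. So the remaining inner nodes form a ladder. Thus $L=\mathcal O(nk\log L)$, which gives $L=\mathcal O(nk\log k)$ because $n<k$. □

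*Proof of Theorem 10.* After the first round, predict the first revealed label until a mistake occurs. With at most two mistakes we then know a positive and a negative vertex. A shortest path between them has at most $d$ edges, and one of these is a cut edge of the target.

For each edge $uv$ of this path, run an optimal learner for $\mathcal H_{uv}$, which predicts arbitrarily once no hypothesis of $\mathcal H_{uv}$ is consistent. By Theorem 11 and Lemma 14, the learner for the correct edge makes $M=\mathcal O(\mathrm{VC}(\mathcal C_H)\,\omega d\log(\omega d))$ mistakes. Weighted Majority [10] over these at most $d$ learners makes $\mathcal O(M+\log d)$ mistakes. The second bound follows from $\mathrm{VC}(\mathcal C_H)<r$ and $\omega<r$. □

## 5 Discussion

We compare our results with the bounds that are logarithmic in the diameter, and state their limitations.

**Finding a cut edge is not the obstacle.** The logarithmic bounds of [14] come from binary searches for cut edges. In an unweighted bipartite graph, every vertex is strictly closer to one end of a given edge. By Lemma 1(a), one cut edge then determines the halfspace, and $\log d(G)+\mathcal O(1)$ mistakes suffice. In $G_N$, all halfspaces $H_w$ share the rung of the flag $\{\varepsilon,\top\}$. So on triangle-free graphs the linear lower bound holds even if the learner is told a cut edge in advance.

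**Minors and subgraphs.** The mistake tree and the diameter bound of Theorem 2 also apply to $B_N$, which has no 4-cycle. Hence in Theorem 10 of [14], excluding $K_{2,k}$ as a minor cannot be relaxed to excluding it as a subgraph, even for $k=2$.

**Size and efficiency.** The graph $G_N$ has exponentially many vertices in $N$. This is unavoidable at bounded Radon number, because Halving makes $\mathcal O(\log|V|)$ mistakes there. Our Theorem 10 bounds only the number of mistakes, and we do not claim that its learner runs in polynomial time.

## 6 Conclusion

We have determined, up to a logarithmic factor, how far the factor $\log|V|$ in the Halving bound can be replaced by a function of the diameter when the Radon number is bounded. On unweighted graphs it can be replaced by $d\log d$, but by no function in $o(d)$. On weighted graphs no function of $d$ suffices. It remains open whether the factor $\log d$ is needed, and how the optimal mistake bound depends jointly on the Radon number and the diameter.
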